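# The Optimal Smoothness of Solver-Based Mixed-Integer Optimization Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

To train a model through a mixed-integer program, one replaces the optimal decision by a distribution over near-optimal decisions that varies smoothly with the objective. With $n$ binary variables and optimality gap $\varepsilon$, the energy-based layer of Ma, Ning and Du (2024) for distributionally robust optimization (DRO) has curvature $O(n^2/\varepsilon^2)$. However, it has been unknown how smooth a layer can be when it must be computed by calling a solver. We show that the answer is $n^{3+o(1)}/\varepsilon^2$. For every $\eta>0$, any layer with curvature below $n^{3-\eta}/\varepsilon^2$ needs $2^{n^{\Omega(1)}}$ calls, even with adaptive linear perturbations, variable fixings and no-good cuts. Conversely, we construct a layer with curvature $\widetilde O(n^3/\varepsilon^2)$ that uses polynomially many calls for every objective and feasible set. As an application, we obtain a training guarantee for mixed-integer DRO layers that does not depend on the number of learned parameters.

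## 1. Introduction

Decision-focused learning trains a predictive model on the quality of the decisions it induces. This requires differentiating a decision with respect to the data of an optimization problem. Integer decisions are piecewise constant, so they must first be smoothed. Smoothing trades decision quality against curvature, and curvature governs the step size of gradient descent.

Most existing methods assume an objective that is linear in the integer variables. This fails in DRO, where the worst-case expectation and the optimization of the continuous variables both introduce nonlinearity. Ma, Ning and Du (2024) addressed this with an energy-based distribution over integer solutions. They estimate its gradient by importance sampling from a few top solutions returned by a solver.

Their layer is very smooth, but its definition involves every feasible solution. This raises a basic question: **how smooth can a generic mixed-integer layer be if it has to be computed with a solver?**

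This paper answers the question up to a factor $n^{o(1)}$. The contributions are as follows.

- We prove an unconditional curvature lower bound of $n^{3-o(1)}/\varepsilon^2$ for all layers computable with polynomially many solver calls. It rules out the energy-based layer and every equally smooth replacement.
- We construct a *localization layer* that attains the exponent $3$. A single Gaussian perturbation of the objective has exponent at least $4$.
- We give an unbiased gradient estimator for this layer and derive a training guarantee for contextual DRO.

## 2. Related Literature

**Combinatorial optimization layers.** Berthet et al. (2020), Pogančić et al. (2020) and Niepert et al. (2021) differentiate discrete linear programs by perturbing their cost vectors. We allow an arbitrary objective, which may change in any direction.

**Soft-max trade-offs.** The energy-based distribution is the exponential mechanism of McSherry and Talwar (2007). Epasto et al. (2020) determined optimal trade-offs between approximation and Lipschitz continuity when all objective values are available. Neel et al. (2019) obtained multiplicative stability from one perturbed solver call, with error quadratic in the dimension. Leeman and Manurangsi (2025) nearly match the exponential mechanism using general noisy queries, which need not be solver calls. These results concern first-order stability and do not determine curvature.

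**Sampling and learning with solvers.** Hazan et al. (2013) sample Gibbs distributions using perturbed optimization and restarts. Ermon et al. (2013) estimate partition functions by adding random parity constraints, which changes the class of problems to be solved. Hazan and Koren (2016) prove lower bounds for online learning with optimization oracles.

Several ideas below come from earlier work. Hiding good solutions from an optimization oracle is in the spirit of Hazan and Koren. Our layer borrows from stochastic localization (Eldan, 2013) and proximal sampling (Lee et al., 2021), and each of its steps is an exponential mechanism. We also use the isolation argument of Mulmuley et al. (1987).

The closest work is Ma, Ning and Du (2024), whose separation of integer and continuous variables we adopt. They prove asymptotic convergence of their surrogate, but do not bound the number of solver calls needed to evaluate it.

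## 3. Background

### 3.1 Mixed-Integer Distributionally Robust Optimization

Let $\mathcal X\subseteq\{0,1\}^n$ be the nonempty set of feasible integer decisions. An ambiguity set $\mathscr U$ determines the reduced objective

$$
f(x)=\min_{x_c\in\mathcal X_c(x)}\ \sup_{\mathbb P\in\mathscr U}\ \mathbb E_{\xi\sim\mathbb P}\,c((x,x_c),\xi). \tag{1}
$$

We regard $f$ as a vector in $\mathbb R^{\mathcal X}$ with the supremum norm. If $c$ is $1$-Lipschitz in $\xi$, changing $\mathscr U$ moves $f$ by at most the Hausdorff distance between the two sets in the $1$-Wasserstein metric. Every function on $\{0,1\}^n$ extends to a convex piecewise-linear function, so every $f$ arises from a mixed-integer conic program.

### 3.2 Accuracy and Curvature

**Definition 3.1.** A *layer* is a map $\pi$ from $\mathbb R^{\mathcal X}$ to probability distributions on $\mathcal X$. It is *$\varepsilon$-accurate* if, for every $f$,

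$$
\Pr_{x\sim\pi(f)}\big[f(x)\le\min f+\varepsilon\big]\ge 3/4 .
$$

It has *curvature at most $\beta$* if, for every $f$ and $v$,

$$
\|\pi(f+v)+\pi(f-v)-2\pi(f)\|_1\le\beta\|v\|_\infty^2 .
$$

Up to an absolute constant, the curvature is the worst Lipschitz constant of the gradient of $f\mapsto\mathbb E_{\pi(f)}l$ over losses $|l|\le1$.

The energy-based layer is $\pi(f)(x)\propto e^{-f(x)/\lambda}$. It is $\lambda(n+2)$-accurate by a union bound. Differentiating twice shows that its curvature is at most $2/\lambda^2$. Thus $\beta\varepsilon^2=O(n^2)$.

For comparison, consider minimizing $f(x)-\theta\cdot x$ over the cube with $\theta\sim N(0,\Lambda^2I)$. The objective $\Lambda\sum_ix_i$ forces $\varepsilon=\Omega(\Lambda n)$. A penalty $t=C\Lambda/n$ on odd parity raises the probability of an even output from $1/2$ to at least $0.9$, because $\min_i|\theta_i|$ is of order $\Lambda/n$. Comparing the penalties $0,t,2t$ gives $\beta\varepsilon^2=\Omega(n^4)$.

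### 3.3 The Solver

A *solver call* specifies a vector $\theta\in\mathbb R^n$, a set of variable fixings, and a list of points excluded by no-good cuts. It returns a minimizer $x$ of $f(x)-\theta\cdot x$ over the remaining points, together with $f(x)$, or reports infeasibility. Ties are broken lexicographically. Linear optimization over $\mathcal X$, which does not involve $f$, is also allowed.

A *$Q$-call algorithm* makes at most $Q$ calls, each with at most $Q$ cuts. It may be adaptive and randomized. In the lower bound, its other computation is unrestricted.

**Definition 3.2.** A layer is *solver-efficient* if, for every $f$ and $\delta>0$, it can be sampled within total variation distance $\delta$ by a $\operatorname{poly}(n,1/\delta)$-call algorithm.

## 4. Solver-Efficient Mixed-Integer Layers

The following two theorems determine the optimal curvature.

**Theorem 4.1.** For every $\eta\in(0,1)$ there is $a>0$ such that the following holds for all sufficiently large $n$. Let $\pi$ be an $\varepsilon$-accurate layer on $\{0,1\}^n$ with curvature at most $\beta$. If a $2^{n^a}$-call algorithm samples $\pi(f)$ within total variation distance $n^{-2}$ for every $f$, then

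$$
\beta\ge n^{3-\eta}/\varepsilon^2 .
$$

*Proof.* See Appendix B.3.

**Theorem 4.2.** For every $n\ge2$, every $\mathcal X\subseteq\{0,1\}^n$ and every $\varepsilon>0$, there is an $\varepsilon$-accurate, solver-efficient layer with curvature

$$
O\big(n^3\log^{17}n/\varepsilon^2\big).
$$

Its sampler uses no fixings or cuts, and polynomially many arithmetic operations.

*Proof.* See Appendices B.4–B.6.

Applying Theorem 4.1 to the first example of Section 3.2 gives the following.

**Corollary 4.3.** At every positive temperature, sampling the energy-based layer within total variation distance $n^{-2}$ requires $2^{n^{\Omega(1)}}$ solver calls in the worst case.

### 4.1 Hiding Improvements from the Solver

The lower bound alternates two changes of the objective. The first adds a small, symmetric random perturbation, which a smooth layer barely notices. The second improves solutions that the solver will not return, which an efficient algorithm cannot notice.

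A *linear order* on the cube is the order induced by a linear function with distinct values. Write $\operatorname{top}(B)$ for the largest element of $B$.

**Definition 4.4.** An *$(N,p)$-ladder* is a random sequence of nonempty subsets $B_0,C_1,B_1,\dots,C_N,B_N$ of the cube, with $B_0$ deterministic, such that:

1. $C_t\subseteq B_{t-1}$, and the sets $C_t$ and $B_{t-1}\setminus C_t$ have the same law given the history through $B_{t-1}$.
2. Given the history through $C_t$, every linear order satisfies $\Pr[\operatorname{top}(B_t\cup C_t)\notin C_t]\le p$.

Without replenishment, the cube can be halved only $n$ times. The second move allows almost $n^2$ halvings.

**Lemma 4.5.** For every integer $r\ge0$ there is a constant $D_r$ such that, for all sufficiently large $n$ and all integers $b\ge1$, the cube $\{0,1\}^n$ carries an $(N,n^{7r}2^{-b})$-ladder with

$$
N\ge\frac{n^{2-2^{-r}}}{b^r(\log n)^{D_r}} .
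$$

*Proof.* See Appendix B.2.

### 4.2 The Localization Layer

The layer maintains a feasible center $s$. In each round, a Gaussian perturbation selects a good solution near $s$. The layer then locates this solution approximately, through random steps whose densities vary smoothly with $f$.

Let $C_0\ge1$ be the absolute constant in (12) below. Set

$$
K=4R,\qquad \sigma=2C_0K^2R,\qquad \alpha_k=2^{k-K-2},\qquad \kappa_k=\sqrt{\alpha_k}/\sigma,
$$

where $R\ge2$ is the smallest integer with $2^{R-1}\ge16\sigma n$. Then $R=O(\log n)$ and $\sigma=O(\log^3n)$.

Start from a fixed $s\in\mathcal X$. For $M=1,2,4,\dots,2^{R-1}$, perform the following round, where $g\sim N(0,I)$.

1. Put $z_x=\sqrt M(x-s)$ and define
$$
\begin{aligned}
\Psi(\theta)&=\max_{x\in\mathcal X}\{\theta\cdot z_x-f(x)-\|z_x\|^2\},\\
\Psi_k(\theta)&=\mathbb E\,\Psi(\theta+\kappa_kg),\\
\Phi_k(\theta)&=\min_y\{\Psi_k(\theta-\alpha_ky)+\alpha_k\|y\|^2/2\}.
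\end{aligned}
$$
2. Draw $\theta_0\sim N(0,\sigma I)$. For $k=1,\dots,K$, draw $\theta_k$ with density proportional to
$$
\exp\Big(\Phi_k(\theta)-\frac{\|\theta-\theta_{k-1}\|^2}{2\alpha_{k-1}}\Big). \tag{2}
$$
3. Replace $s$ by the point $s'\in\mathcal X$ for which $z_{s'}$ is nearest to $(\theta_K-\theta_{K-1})/\alpha_{K-1}$.

The output is the final center. For accuracy $\varepsilon$, apply the procedure to $f/\lambda$, where $\lambda=\varepsilon/(32R\sigma n)$.

Since $\|x-s\|^2$ is affine in binary $x$, one solver call evaluates $\Psi$. Moreover, (2) is strongly log-concave with condition number at most $2$, whatever $f$ is.

### 4.3 Gradient Estimation

Index the $J=KR$ draws from (2) by $j$. For a draw $\theta_k$, let $x_j$ be the maximizer defining $\Psi$ at

$$
\theta_k-\alpha_k\nabla\Phi_k(\theta_k)+\kappa_kg,
$$

with fresh noise $g$. Obtain $x_j'$ in the same way from an independent draw from the same density.

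**Theorem 4.6.** Let $f_\phi(x)$ and $l_\phi(x)$ be continuously differentiable in $\phi$, with $\|\nabla f_\phi(x)\|\le G$ and $|l_\phi(x)|\le1$. If $s$ is the output of the localization layer, then

$$
\nabla l_\phi(s)+\frac{l_\phi(s)}{\lambda}\sum_{j=1}^J\big(\nabla f_\phi(x_j')-\nabla f_\phi(x_j)\big) \tag{3}
$$

is an unbiased estimator of $\nabla_\phi\mathbb E_{\pi(f_\phi)}l_\phi$. Its second term has second moment $O(G^2n^2\log^{10}n/\varepsilon^2)$. It can be generated within total variation distance $\delta$ using $\operatorname{poly}(n,1/\delta)$ solver calls.

*Proof.* See Appendix B.6.

## 5. Application: Training Contextual DRO Layers

Suppose a model with parameters $\phi\in\mathbb R^p$ predicts an ambiguity set from a covariate. For a data point $\omega$, let $f_{\phi,\omega}$ be the objective (1). Let $l_{\phi,\omega}(x)$ be the realized loss of $x$ with its optimal continuous completion. The training objective is

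$$
\mathcal R(\phi)=\mathbb E_\omega\,\mathbb E_{x\sim\pi(f_{\phi,\omega})}\,l_{\phi,\omega}(x),
$$

where $\pi$ is the localization layer.

**Corollary 5.1.** Suppose $|l|\le1$, and that $f$, $l$ and their gradients are $1$-Lipschitz in $\phi$ for every $x$ and $\omega$. For $\varepsilon,\zeta\le1$, stochastic gradient descent with (3) finds $\phi$ with $\mathbb E\|\nabla\mathcal R(\phi)\|^2\le\zeta^2$ in $\widetilde O(n^5\varepsilon^{-4}\zeta^{-4})$ iterations, independently of $p$.

*Proof.* By Theorems 4.2 and 4.6 and the chain rule, $\nabla\mathcal R$ is $L$-Lipschitz with $L=\widetilde O(n^3/\varepsilon^2)$. The estimator has variance $V=\widetilde O(n^2/\varepsilon^2)$. For an objective bounded by $1$, Ghadimi and Lan (2013) show that $O(L\zeta^{-2}+LV\zeta^{-4})$ iterations suffice. ∎

## 6. Discussion of Limitations

The lower bound treats the solver as a black box and concerns layers that depend only on the current objective. Better bounds are possible for linear objectives, or by smoothing directly in a low-dimensional parameter space. Solvers that accept arbitrary hashing constraints are outside the model.

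The upper bound has large logarithmic factors, and we make no claim of practical speed. Corollary 5.1 concerns stationarity for the randomized decision rule, not global optimality.

## 7. Conclusion

The optimal curvature of a generic solver-efficient mixed-integer layer is $n^{3+o(1)}/\varepsilon^2$. Computing a layer through a solver therefore costs a factor $n^{1+o(1)}$ relative to the energy-based layer, and the localization layer pays no more than that.

## Appendix A. Supplementary Background Material

### A.1 Moreau Envelopes

For a convex Lipschitz function $\psi$ with conjugate $\psi^*$, write

$$
e_\alpha\psi(\theta)=\min_y\{\psi(\theta-\alpha y)+\tfrac\alpha2\|y\|^2\}
=\max_y\{\theta\cdot y-\psi^*(y)-\tfrac\alpha2\|y\|^2\}.
$$

This function is convex and has a $1/\alpha$-Lipschitz gradient. Both problems have the unique solution $y=\nabla e_\alpha\psi(\theta)$, characterized by $y\in\partial\psi(\theta-\alpha y)$.

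If $\widetilde\psi\ge\psi$ has the corresponding solution $\widetilde y$, strong convexity of the minimization problem gives

$$
\tfrac\alpha2\|y-\widetilde y\|^2\le e_\alpha\widetilde\psi(\theta)-e_\alpha\psi(\theta)\le(\widetilde\psi-\psi)(\theta-\alpha y). \tag{4}
$$

### A.2 Gaussian Transport

If $\mu$ has density proportional to $e^\Phi$ with respect to $N(u,\tau I)$, then

$$
W_2^2\big(\mu,N(u,\tau I)\big)\le\tau^2\,\mathbb E_\mu\|\nabla\Phi\|^2. \tag{5}
$$

This combines the Gaussian transport inequality (Talagrand, 1996) with the logarithmic Sobolev inequality (Gross, 1975).

### A.3 Log-Concave Sampling

Let $U$ be $1/2$-strongly convex on $\mathbb R^n$, with a $1$-Lipschitz gradient. The Langevin algorithm started from $N(\arg\min U,I)$ samples the density proportional to $e^{-U}$ within total variation distance $\delta$. Its number of steps and inverse step size are polynomial in $n$ and $1/\delta$ (Dalalyan, 2017).

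### A.4 Counting

Halfspaces cut out at most $2^{n^2+1}$ subsets of $\{0,1\}^n$. A binomial variable $Y$ satisfies $\Pr[Y\ge t]\le2^{-t}$ whenever $t\ge6\,\mathbb EY$.

## Appendix B. Proofs

### B.1 Clusters

For large $n$, put

$$
m=\lfloor n/\lceil\log_2n\rceil\rfloor,\qquad d=\lceil\log_2m\rceil,\qquad q=\lfloor\sqrt m/\log m\rfloor .
$$

Split $md$ coordinates into $m$ blocks of length $d$, and set the others to zero.

A *random cluster* $F$ has, independently for each block $j$, a uniform ordered pair of distinct strings $a_j^0,a_j^1\in\{0,1\}^d$ and a label in $[q]$. The label is $j$ for $j\le q$ and uniform otherwise. The points of $F$ are $(a_j^{w_j})_{j\le m}$ for $w\in\{0,1\}^m$. The *signature* $\operatorname{sig}(x)\in\{0,1\}^q$ of such a point records, for each label, the parity of the bits $w_j$ with that label.

Fix a linear order, induced by $\theta$, and define

$$
V_F(u)=\max\{\theta\cdot x:x\in F,\ \operatorname{sig}(x)=u\},
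$$

$$
\operatorname{hi}(F)=\max_uV_F(u),\qquad\operatorname{lo}(F)=\min_uV_F(u).
$$

The maximization separates over labels. Hence $V_F$ is affine, with distinct values, and induces a linear order on $\{0,1\}^q$.

A cluster $F$ in a family $\mathcal F$ is *active* if $\operatorname{hi}(F)\ge\max_{F'\in\mathcal F}\operatorname{lo}(F')$. The family is *good* if its clusters are disjoint and every linear order has at most $m^7$ active clusters.

**Lemma B.1.** There is an absolute constant $c_0\in(0,1/2]$ such that, for large $n$, a family of at most $2^{c_0m}$ independent random clusters is good with probability at least $1-2^{-m}$.

*Proof.* We first show that, for every order and threshold $v$,

$$
\Pr[\operatorname{hi}(F)\ge v]\le8m^3\Pr[\operatorname{lo}(F)\ge v]+e^{-c_1m}, \tag{6}
$$

where $c_1>0$ is absolute.

The *range* of a block is the difference between the largest and smallest values of $\theta$ on its $2^d$ strings. Let $D$ be a median range among blocks $j>q$. Divide these into *light* blocks, with range at most $D$, and *heavy* blocks, with range at least $D$, so that each class has at least $m/3$ blocks.

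In a light block, call a string *crowded* if at least $2^d/(8q)$ strings lie below it by at most $D/(2q)$ in value. Divide the range into $2q$ equal intervals. In each interval, all but the lowest $\lceil2^d/(8q)\rceil$ strings are crowded. Thus at least two thirds of the strings are crowded, and the better string of the random pair is crowded with probability at least $0.4$.

Call a heavy block *improvable* if both of its strings lie below the midpoint of its range. Complementing strings shows that half of all strings do so. The block is therefore improvable with probability at least $1/5$.

Let $E$ be the event that at least $m/10$ light blocks have a crowded better string and some heavy block is improvable. Then $\Pr[E^c]\le e^{-c_1m}$. Both $E$ and $\operatorname{hi}(F)$ depend only on the better strings.

Condition on better strings satisfying $E$. Each worse string is uniform among the strings below the better one. So each crowded light block independently has a prescribed label and a gap at most $D/(2q)$ with probability at least $1/(8q^2)$. With probability at least

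$$
1-q\,e^{-m/(80q^2)}\ge1/2,
$$

every label has such a block. In that case, every signature can be reached from the best point at a cost of at most $D/2$.

Now replace the better string in the first improvable block by the best of all strings. This raises $\operatorname{hi}$ by at least $D/2$ and leaves the light blocks unchanged. The new cluster has $\operatorname{lo}$ at least the old $\operatorname{hi}$. The replacement is at most $m4^d$-to-one, all clusters are equally likely, and $2m4^d\le8m^3$. This proves (6).

Let the family have size $H$. The events $\operatorname{hi}\ge v$ and $\operatorname{lo}\ge v$ depend on $(\theta,v)$ only through the set $\{x:\theta\cdot x\ge v\}$. Since $n^2=o(m^3)$, Appendix A.4 and a union bound show that the following hold for all $(\theta,v)$, with probability at least $1-2^{-2m}$:

- If $H\Pr[\operatorname{lo}\ge v]\ge m^3$, some cluster has $\operatorname{lo}\ge v$.
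- At most $6H\Pr[\operatorname{hi}\ge v]+m^3$ clusters have $\operatorname{hi}\ge v$.

Choose $c_0$ so that $He^{-c_1m}\le1$, and take $v$ just above the largest $\operatorname{lo}$ in the family. By (6), at most $48m^6+m^3+6$ clusters have $\operatorname{hi}$ strictly above that largest value. If the clusters are disjoint, at most one more attains it.

Finally, two clusters intersect with probability at most $(4\cdot2^{-d})^m$. A union bound over pairs completes the proof. ∎

For $B\subseteq\{0,1\}^q$, let $[\mathcal F,B]$ be the set of points in clusters of $\mathcal F$ whose signature lies in $B$. If $B$ is nonempty, its top point has value at least $\max_F\operatorname{lo}(F)$, and so lies in an active cluster.

Consequently, if $\mathcal F$ is good and $(B_t,C_t)$ is an $(N,p)$-ladder on $\{0,1\}^q$, then every linear order satisfies

$$
\Pr\big[\operatorname{top}[\mathcal F,B_t\cup C_t]\notin[\mathcal F,C_t]\ \big|\ \text{history through }C_t\big]\le m^7p. \tag{7}
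$$

Indeed, apply the second ladder property to the order $V_F$ of each active cluster.

### B.2 Proof of Lemma 4.5

For $r=0$, start with the whole cube, obtain $C_t$ by fixing coordinate $t$ to a random bit, and put $B_t=C_t$. This is an $(n,0)$-ladder.

For the inductive step, take the ladder for $r$ on $\{0,1\}^q$, and let $N$ be its length. Set $P=\lfloor c_0m/b\rfloor$. Index independent clusters by the words in $[2^b]^P$. There are at most $2^{c_0m+1}$ prefixes. By Lemma B.1, we can fix the clusters so that the family extending each prefix is good.

Run $P+1$ phases, starting with the empty prefix. In each phase, run a fresh copy of the inner ladder and lift its sets to the current family $\mathcal F$. Lifting preserves the first ladder property, and (7) gives the second.

At the end of each phase except the last, modify the final move. Extend the prefix by a uniform symbol, obtaining $\mathcal F'\subseteq\mathcal F$, and pass from $[\mathcal F,C_N]$ to $[\mathcal F',B_0]$. The top of their union lies in an active cluster of $\mathcal F$. It can lie outside $[\mathcal F,C_N]$ only if some active cluster belongs to $\mathcal F'$. This has probability at most $m^72^{-b}$.

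We obtain a ladder with $p\le n^{7(r+1)}2^{-b}$ and length at least $(c_0m/b)N$. Up to logarithmic factors, $m$ is $n$ and $q$ is $\sqrt n$. The new exponent is therefore $1+(2-2^{-r})/2=2-2^{-r-1}$. ∎

### B.3 Proof of Theorem 4.1

**Step 1: a masking rule.** Let $Q=2^{n^a}$. A subcube with at most $Q$ points removed is a union of at most $nQ+1$ subcubes. We may therefore assume that the algorithm makes at most $Q'=nQ^2+Q$ calls and uses no cuts.

Each call defines a linear order: give the fixings very large weights, then use $\theta$, then very small lexicographic weights. If $x'$ is above $x$ in this order and has no larger objective value, the solver does not return $x$. This gives the following rule.

> Suppose an objective is lowered at some points. If every lowered point lies below a point with no larger new objective value, the answer to the call is unchanged.

**Step 2: a random instance.** Fix $r$, and set

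$$
b=\lceil\log_2Q'+(7r+10)\log_2n\rceil,\qquad P=\lfloor c_0m/(b+8)\rfloor,\qquad \Delta=2\varepsilon/P,\qquad A=9\cdot2^b.
$$

For $a<1$ and large $n$, we have $P\ge3$. Draw $10A^P\le2^{c_0m}$ independent clusters. Independently give each a *level* $k\in[P]$ with probability proportional to $A^k$, and mark it *special* with probability $2^{-b}$.

By Lemma B.1, with probability $1-o(1)$, all clusters are disjoint and, at each level, both the whole family and its nonspecial part are good. Failures are absorbed into the $o(1)$ terms below. Disjointness is independent of the levels and marks, and goodness of the whole level families is independent of the marks.

Let $f$ equal $k\Delta$ on clusters of level $k$, and $P\Delta$ outside all clusters. Let $S$ be the union of the special clusters, and put $f'=f-\Delta\mathbf 1_S$.

With probability at least $1-e^{-10}$, some cluster has level $1$. Every $\varepsilon$-optimal point of $f'$ then lies in a cluster on which $f'<P\Delta$. Condition on the clusters and their values under $f'$. A cluster with value $k\Delta$, where $1\le k<P$, is special with probability

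$$
\frac{2^{-b}A^{k+1}}{2^{-b}A^{k+1}+(1-2^{-b})A^k}\ge0.9 .
$$

A cluster with value $0$ is certainly special. Accuracy therefore gives

$$
\mathbb E\,\pi(f')(S)\ge0.67-o(1). \tag{8}
$$

**Step 3: descending the ladder.** Take an independent ladder on $\{0,1\}^q$ from Lemma 4.5, truncated if necessary to length $N\le n$. Put $\delta=\Delta/N$ and $h_0=0$. For $t=1,\dots,N$:

- Obtain $h_t'$ from $h_{t-1}$ by subtracting $\delta$ on $C_t$ and adding $\delta$ on $B_{t-1}\setminus C_t$.
- Obtain $h_t$ from $h_t'$ by setting its value to $-t\delta$ on $B_t$.

By induction, both functions are at least $-t\delta$. Equality holds for $h_t'$ on $C_t$, and for $h_t$ on $B_t\cup C_t$. In particular, $h_t\le h_t'$.

Starting from $f'$, apply these changes through the signature map on every nonspecial cluster. Call the final objective $g$. We condition on the clusters, levels and marks, and track the expected probability of $S$.

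Each change $h_{t-1}\to h_t'$ is conditionally symmetric and has supremum norm $\delta$. By the curvature bound, it changes this expectation by at most $\beta\delta^2/2$.

For a change $h_t'\to h_t$, fix the algorithm's random seed and run it on the objective before the change. Given the history, its calls are independent of $B_t$. Apply (7) to the nonspecial family at each level. By the masking rule, every answer is unchanged except with probability at most

$$
Q'Pm^7n^{7r}2^{-b}\le n^{-2}.
$$

Including the two sampling errors, the expectation changes by at most $3n^{-2}$. Summing over $t$ and using (8),

$$
\mathbb E\,\pi(g)(S)\ge0.67-\frac{\beta\Delta^2}{2N}-o(1). \tag{9}
$$

**Step 4: the special clusters are invisible.** Let $g_0$ equal $f+h_N\circ\operatorname{sig}$ on all clusters, and $f$ elsewhere. It is independent of the marks, so $\mathbb E\,\pi(g_0)(S)=o(1)$. Since $h_N\ge-\Delta$, the objective $g$ is obtained from $g_0$ by lowering each special cluster of level $k$ to the constant $(k-1)\Delta$.

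Run the algorithm on $g_0$. Except with probability $Q'Pm^72^{-b}=o(1)$, no call has a special active cluster at any level.

On this event, fix a call and a level $k$. The cluster with the largest $\operatorname{lo}$ is active, hence nonspecial. Its best point with signature in $B_N$ has objective value $(k-1)\Delta$. That point lies above all points of inactive clusters of level $k$, including the special ones. By the masking rule, the algorithm behaves identically on $g_0$ and $g$. Hence $\mathbb E\,\pi(g)(S)=o(1)$.

Comparing with (9) gives $\beta\Delta^2\ge N$ for large $n$. Thus

$$
\beta\varepsilon^2\ge\frac{NP^2}{4}\ge\frac{n^{3-2^{-r-1}}}{b^{r+2}(\log n)^{O_r(1)}} .
$$

Choose $r$ with $2^{-r-1}\le\eta/3$ and set $a=\eta/(3r+6)$. Since $b=O_r(n^a)$, the theorem follows. ∎

### B.4 Accuracy of the Localization Layer

Take $\lambda=1$. Adding a constant to $f$ does not affect the procedure, so assume $\min f=0$. Fix a round and condition on its center. Put

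$$
W=\min_x\{f(x)+\|z_x\|^2\},\qquad\rho^2=\sigma n+W.
$$

Let $z_*$ correspond to a minimizer in the definition of $W$, so that $\|z_*\|\le\sqrt W$. Write $\|Y\|_{L^2}=(\mathbb E\|Y\|^2)^{1/2}$. The symbol $\lesssim$ hides absolute constants, independent of $K$, $M$ and $\sigma\ge2$. Define

$$
y_k=\nabla e_{\alpha_k}\Psi(\theta_k),\qquad
a_k=\nabla e_{\alpha_{k-1}}\Psi_k(\theta_{k-1}),\qquad
b_k=\nabla\Phi_k(\theta_k).
$$

We show that consecutive terms of $y_0,a_1,b_1,y_1,\dots,a_K,b_K$ are close.

**Step 1: moments.** If $z$ attains the maximum in $\Psi(\theta)$, comparison with $z_*$ gives

$$
\|z\|^2\le\|\theta\|(\|z\|+\sqrt W)+W .
$$

Thus $\|z\|\le\|\theta\|+\sqrt W$. For $0\le t\le1$, the subgradients of $u\mapsto\mathbb E\Psi(u+tg)$ therefore have norm at most $\|u\|+\sqrt n+\sqrt W$. For $\alpha\le1/4$, the gradient of its Moreau envelope at $\theta$ has norm at most $\frac43(\|\theta\|+\sqrt n+\sqrt W)$.

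Apply (5) conditionally at each step. This couples $\theta_k$ with a Gaussian random walk $\bar\theta_k\sim N(0,\sigma_kI)$, where $\sigma_k=\sigma+\alpha_k-\alpha_0$, so that

$$
\|\theta_k-\bar\theta_k\|_{L^2}\le\alpha_kY,\qquad Y=\max_j\|b_j\|_{L^2}<\infty .
$$

It follows that $Y\le\frac43(\sqrt{(\sigma+1)n}+Y/4+\sqrt n+\sqrt W)$, so $Y\lesssim\rho$. Hence $\theta_k,y_k,a_k,b_k$ all have $L^2$ norm $\lesssim\rho$.

**Step 2: the effect of Gaussian smoothing.** Let $\Gamma_t(u)=\mathbb E_g\Psi(u+tg)-\Psi(u)$. It is nonnegative, convex in $t$, and zero at $t=0$. We claim that

$$
\mathbb E\,\Gamma_{\sqrt{\alpha_k}}(u)\lesssim\alpha_k\rho^2 \tag{10}
$$

when $u$ is any of $\theta_{k-1}-\alpha_{k-1}y_{k-1}$, $\theta_k-\alpha_ky_k$ and $\theta_k-\alpha_kb_k$.

Each such $u$ is within $L^2$ distance $O(\alpha_k\rho)$ of $\bar\theta_i$, for $i=k-1$ or $i=k$. By the subgradient bounds and Cauchy–Schwarz, replacing $u$ by $\bar\theta_i$ changes the left side of (10) by $O(\alpha_k\rho^2)$. The same bounds give

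$$
\mathbb E\,\Gamma_{\sqrt{\alpha_k}}(\bar\theta_i)
=\mathbb E\Psi(\sqrt{\sigma_i+\alpha_k}\,g)-\mathbb E\Psi(\sqrt{\sigma_i}\,g)
\lesssim\frac{\alpha_k}{\sqrt\sigma}\sqrt n\,\rho .
$$

This proves (10). Convexity in $t$ gives $\Gamma_{\kappa_k}\le\Gamma_{\sqrt{\alpha_k}}/\sigma$. Therefore (4) yields

$$
\mathbb E\|a_k-y_{k-1}\|^2+\mathbb E\|b_k-y_k\|^2\lesssim\rho^2/\sigma .
$$

**Step 3: the effect of one draw.** Let $\gamma_t$ be the density of $N(0,tI)$. Abbreviate $\alpha=\alpha_{k-1}$, $\theta=\theta_{k-1}$ and $\theta'=\theta_k$. The transition density is $\gamma_\alpha(\theta'-\theta)e^{\Phi_k(\theta')}/Z(\theta)$.

For every $y$, we have $\Phi_k(\theta')\ge\theta'\cdot y-\Psi_k^*(y)-\alpha\|y\|^2$. Exponentiate, integrate against $\gamma_\alpha(\theta'-\theta)$, and maximize over $y$. Together with strong concavity, this gives

$$
\log Z(\theta)\ge e_\alpha\Psi_k(\theta)
\ge\theta\cdot b_k-\Psi_k^*(b_k)-\tfrac\alpha2\|b_k\|^2+\tfrac\alpha2\|a_k-b_k\|^2 .
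$$

Also $\Phi_k(\theta')=\theta'\cdot b_k-\Psi_k^*(b_k)-\alpha\|b_k\|^2$. So the transition density is at most

$$
\gamma_\alpha(\theta'-\alpha b_k-\theta)\,e^{-\alpha\|a_k-b_k\|^2/2}. \tag{11}
$$

Since $b_k$ depends only on $\theta'$,

$$
\int\gamma_{\sigma_{k-1}}(\theta)\,\gamma_\alpha(\theta'-\alpha b_k-\theta)\,d\theta
=\gamma_{\sigma_k}(\theta'-\alpha b_k)
\le\gamma_{\sigma_k}(\theta')\,e^{\alpha\theta'\cdot b_k/\sigma_k}.
$$

Using (11) and integrating out $\theta_0,\theta_1,\dots,\theta_k$ in turn, we obtain

$$
\mathbb E\exp\sum_{j=1}^k\alpha_{j-1}\Big(\tfrac12\|a_j-b_j\|^2-\frac{\theta_j\cdot b_j}{\sigma_j}\Big)\le1 .
$$

Apply Jensen's inequality, Step 1, and $\sum_{j\le k}\alpha_{j-1}\le2\alpha_{k-1}$. The result is $\mathbb E\|a_k-b_k\|^2\lesssim\rho^2/\sigma$.

**Step 4: the two ends of the round.** Let $x^\circ$ attain the maximum in $\Psi(\theta_0)$. Comparison with $z_*$ gives

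$$
f(x^\circ)\le W-\theta_0\cdot z_*+\|\theta_0\|^2/4,
\qquad\text{so}\qquad
\mathbb Ef(x^\circ)\le W+\sigma n/4 .
$$

The gap between the best and second-best solutions in $\Psi(\theta_0)$ is at most $t$ with probability at most $nt$. To see this, fix a coordinate $i$ that is not constant on $\mathcal X$ and condition on the other coordinates of $\theta_0$. The difference between the best values with $x_i=1$ and $x_i=0$ is Gaussian with density at most $1/2$. Now take a union bound over $i$.

If the gap exceeds $\alpha_0Mn$, then $x^\circ$ remains optimal at $\theta_0-\alpha_0z_{x^\circ}$, so $y_0=z_{x^\circ}$. In all cases $\|y_0-z_{x^\circ}\|^2\le Mn$. Since $\alpha_0\le(Mn)^{-2}$,

$$
\mathbb E\|y_0-z_{x^\circ}\|^2\le\alpha_0M^2n^3\le n .
$$

For the last draw, let $U$ be the negative logarithm of (2), and put $\widehat y=(\theta_K-\theta_{K-1})/\alpha_{K-1}$. Then $\widehat y-b_K=\nabla U(\theta_K)$. Integration by parts gives

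$$
\mathbb E\|\widehat y-b_K\|^2=\mathbb E\operatorname{tr}\nabla^2U\le n/\alpha_{K-1}=8n .
$$

The nearest-point rule gives $\|z_{s'}-z_{x^\circ}\|\le2\|\widehat y-z_{x^\circ}\|$. Combining Steps 2–4 by the triangle inequality in $L^2$,

$$
M\,\mathbb E\|s'-x^\circ\|^2\le C_0K^2(n+W/\sigma) \tag{12}
$$

for an absolute constant $C_0\ge1$.

**Step 5: all rounds.** The next round has $W'\le f(x^\circ)+2M\|x^\circ-s'\|^2$. By (12) and the choice of $\sigma$,

$$
\mathbb E[W'\mid s]\le(1+1/R)W+\sigma n .
$$

In the first round, $W\le n$. Hence every round satisfies

$$
\mathbb EW\le3R\sigma n. \tag{13}
$$

In the last round, (12) and (13) give $\Pr[s'\ne x^\circ]\le2\sigma n/2^{R-1}\le1/8$. Also $\mathbb Ef(x^\circ)\le4R\sigma n$. By Markov's inequality, $f(s')\le32R\sigma n$ with probability at least $3/4$. Rescaling by $\lambda$ proves $\varepsilon$-accuracy. ∎

### B.5 Curvature of the Localization Layer

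Again take $\lambda=1$. Fix $v$ with $\|v\|_\infty\le1$, and let dots denote derivatives along $f+tv$.

To justify differentiating twice, temporarily replace the maximum in $\Psi$ by $\nu\log\sum_x\exp(\cdot/\nu)$, with $\nu>0$. All potentials become smooth and increase by at most $\nu n$. We mark them by a superscript $\nu$.

Under the softmax distribution associated with $\Psi^\nu$,

$$
\ddot\Psi^\nu=\operatorname{Var}(v(x))/\nu,\qquad
\operatorname{tr}\nabla^2\Psi^\nu=\operatorname{tr}\operatorname{Cov}(z_x)/\nu .
$$

Distinct points satisfy $\|z_x-z_{x'}\|^2\ge1$ and $(v(x)-v(x'))^2\le4$. Thus $\ddot\Psi^\nu\le4\operatorname{tr}\nabla^2\Psi^\nu$, and the same holds after Gaussian averaging.

The function $t\mapsto\mathbb E\Psi^\nu(u+tg)$ is convex and nondecreasing for $t\ge0$. Its derivative at $\kappa_k$ is $\kappa_k\operatorname{tr}\nabla^2\Psi_k^\nu(u)$. Comparing with the secant from $\kappa_k$ to $\sqrt{\alpha_k}$ gives

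$$
\operatorname{tr}\nabla^2\Psi_k^\nu(u)\le\frac{2\sigma}{\alpha_k}\big(\Gamma_{\sqrt{\alpha_k}}(u)+\nu n\big).
$$

The envelope $\Phi_k^\nu(\theta)$ is convex and $1$-Lipschitz in $f$. Holding its minimizer fixed gives an upper bound that touches it at $f$. With $u^\nu=\theta-\alpha_k\nabla\Phi_k^\nu(\theta)$, we conclude that

$$
|\dot\Phi_k^\nu|\le1,\qquad
0\le\ddot\Phi_k^\nu\le\frac{8\sigma}{\alpha_k}\big(\Gamma_{\sqrt{\alpha_k}}(u^\nu)+\nu n\big). \tag{14}
$$

The joint density of all draws differs from the original one by a factor within $e^{\pm J\nu n}$. By (4), $u^\nu$ converges uniformly as $\nu\to0$. The function $\Gamma_{\sqrt{\alpha_k}}$ is bounded and Lipschitz, uniformly in $f$. Hence (10), (13) and (14) give

$$
\mathbb E\,\ddot\Phi_k^\nu(\theta_k)\lesssim R\sigma^2n+o(1)
$$

as $\nu\to0$, uniformly in $f$ and $v$.

Let $p$ be the joint density of all draws. The variables $\theta_0$ and the rule for updating centers do not depend on $f$. Write $\varphi_j$ for the potential evaluated at the $j$-th draw from (2), and $\mathbb E_j$ for expectation given the earlier draws. The score $\mathcal S=\dot p/p$ satisfies

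$$
\mathcal S=\sum_j(\dot\varphi_j-\mathbb E_j\dot\varphi_j),\qquad
\dot{\mathcal S}=\sum_j(\ddot\varphi_j-\mathbb E_j\ddot\varphi_j-\operatorname{Var}_j\dot\varphi_j).
$$

The first sum consists of martingale differences, so $\mathbb E\mathcal S^2\le J$. The output is a function of the draws alone. Therefore

$$
\|\ddot\pi^\nu\|_1\le\mathbb E|\mathcal S^2+\dot{\mathcal S}|
\le2J+2\sum_j\mathbb E\ddot\varphi_j\lesssim JR\sigma^2n+o(1).
$$

Integrate twice and let $\nu\to0$. The curvature is $O(JR\sigma^2n)=O(n\log^9n)$. Rescaling multiplies it by $\lambda^{-2}=O(n^2\log^8n/\varepsilon^2)$, which gives the bound in Theorem 4.2. ∎

### B.6 Proof of Theorem 4.6 and Solver Efficiency

**The estimator.** Take $\lambda=1$. The maximizer in $\Psi(u+\kappa_kg)$ is almost surely unique. So $\Psi_k$ is differentiable in $f$, and its derivative with respect to $f(x)$ is minus the probability that $x$ is the maximizer.

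The convex function $f\mapsto\Phi_k(\theta)$ has a differentiable upper bound touching it at each $f$, as in Appendix B.5. It is therefore differentiable, and

$$
\nabla_\phi\varphi_j=-\mathbb E\big[\nabla f_\phi(x_j)\mid\text{draws through step }j\big].
$$

These derivatives are bounded, so we may differentiate under the integral. Given all draws of the layer, the sum in (3) has expectation $\sum_j(\nabla_\phi\varphi_j-\mathbb E_j\nabla_\phi\varphi_j)$, which is the score. This proves unbiasedness.

Given the past, $x_j$ and $x_j'$ are independent and identically distributed. The summands are thus martingale differences, each with second moment at most $2G^2$. After rescaling, the second term of (3) has second moment at most $2JG^2/\lambda^2=O(G^2n^2\log^{10}n/\varepsilon^2)$.

**Computing $\nabla\Phi_k$.** Fix $\theta$ and put $y^*=\nabla\Phi_k(\theta)$. Starting from $y^{(1)}=0$, iterate

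$$
y^{(i+1)}=y^{(i)}+\big(z^{(i)}-y^{(i)}\big)/i,
$$

where $z^{(i)}$ attains the maximum in $\Psi(\theta-\alpha_ky^{(i)}+\kappa_kg)$ with fresh noise. Each iteration takes one solver call.

All these vectors lie in the convex hull of the $z_x$, whose squared diameter is at most $Mn$. Since $\nabla\Psi_k$ is monotone and $y^*=\nabla\Psi_k(\theta-\alpha_ky^*)$, the errors $E_i=\mathbb E\|y^{(i)}-y^*\|^2$ satisfy

$$
E_2\le Mn,\qquad E_{i+1}\le(1-2/i)E_i+Mn/i^2\quad(i\ge2).
$$

By induction, $E_{i+1}\le Mn/i$.

**Sampling.** The mode of (2) is the fixed point of $\theta\mapsto\theta_{k-1}+\alpha_{k-1}\nabla\Phi_k(\theta)$, a contraction with factor $1/2$. After scaling by $\sqrt{\alpha_{k-1}}$, Appendix A.3 applies to (2).

An error $e$ in the mean of a Gaussian with covariance $tI$ changes its law by at most $\|e\|/\sqrt t$ in total variation. This controls the use of approximate gradients in the initialization, in each Langevin step, and in generating $x_j$ and $x_j'$. The quantities $J$, $M$, $1/\alpha_k$ and $1/\kappa_k$ are all polynomial in $n$. Hence $\operatorname{poly}(n,1/\delta)$ solver calls and arithmetic operations make the total error at most $\delta$.

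Finally, each center update is a linear optimization over $\mathcal X$. This completes the proofs of Theorems 4.2 and 4.6. ∎
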